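\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bw}{\boldsymbol{w}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Weyl--Horn Condition Suffices for Complex Toeplitz Matrices Only up to Order Three, and for Complex Symmetric Matrices in Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

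\begin{abstract}
The Weyl--Horn condition decides whether two given lists are the eigenvalues and the singular values of some matrix. Chiang, Lin, and Jin asked what replaces it when the matrix must have a structure such as the Toeplitz structure. We show that the condition is sufficient for complex Toeplitz matrices of order $n$ if and only if $n\le 3$. For $n\ge4$, no real or complex Toeplitz matrix has eigenvalues $4,0,\ldots,0$ and singular values $5,\ldots,5,0$, although a nonnegative bidiagonal matrix does. The failure is the rule: for $n\ge4$, a real spectrum with nonzero sum is attained by complex Toeplitz matrices together with every list of singular values that the condition allows only if all eigenvalues coincide. These results come from a necessary and sufficient condition for the Toeplitz problem in the case where the $n-1$ largest singular values are equal and exceed the spectral radius. In contrast, we prove that the Weyl--Horn condition is sufficient in every order for complex symmetric matrices, and hence for complex persymmetric matrices.
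\end{abstract}

\section{Introduction}

Consider complex numbers $\bl=(\lambda_1,\ldots,\lambda_n)$ and nonnegative numbers $\bs=(\sigma_1,\ldots,\sigma_n)$, both arranged by nonincreasing modulus. By the theorems of Weyl~\cite{Weyl} and Horn~\cite{Horn}, some $n\times n$ matrix has eigenvalues $\bl$ and singular values $\bs$ exactly when
\begin{equation}\label{eq:WH}
\prod_{j=1}^k|\lambda_j|\le\prod_{j=1}^k\sigma_j\quad(1\le k<n),
\qquad
\prod_{j=1}^n|\lambda_j|=\prod_{j=1}^n\sigma_j .
\end{equation}
We call such a pair $(\bl,\bs)$ \emph{admissible}. Constructing the matrix is the inverse eigenvalue and singular value problem (IESP), for which direct algorithms are given in~\cite{Chu,KS,LM}. Chiang, Lin, and Jin~\cite{CLJ} treat the IESP by a Riemannian inexact Newton method that can also impose a structure. They point out that their iteration presupposes a solvable problem, and they close by asking for solvability conditions under further structures. One of those they name gives the following problem.

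\vskip .1in
\begin{minipage}{0.9\textwidth}
(\textbf{TIESP}) For an admissible pair $(\bl,\bs)$, find a Toeplitz matrix $A=[a_{i-j}]_{i,j=1}^n$ with eigenvalues $\bl$ and singular values $\bs$.
\end{minipage}
\vskip .1in

\noindent We allow complex entries throughout, so every nonexistence result below also applies to real matrices. There are two reasons to expect that the TIESP is always solvable:
\begin{itemize}
\item There are enough parameters. Complex Toeplitz matrices depend on $4n-2$ real parameters and admissible pairs on $3n-1$. In the real case both numbers are $2n-1$.
\item Two extreme cases are solvable. If $\sigma_j=|\lambda_j|$ for all $j$, a circulant is a solution, and for real $\bl$ Landau's theorem~\cite{Landau} gives a real symmetric one. If all eigenvalues are equal, the recent preprint~\cite{HR} gives a complex triangular solution.
\end{itemize}

We show that this expectation is wrong from order four on, and we identify a larger class for which it is right. Our results are as follows.
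\begin{itemize}
\item The TIESP is solvable for all admissible pairs of length $n$ if and only if $n\le3$ (Theorem~\ref{thm:three}). For each $n\ge4$ there is an open set of real matrices whose data no Toeplitz matrix shares (Examples~\ref{ex:main} and~\ref{ex:open}).
\item Let $\bl$ be real, and suppose that $n\ge4$ and $\sum_j\lambda_j\ne0$, or that $n\ge 9$ is odd. Then the TIESP is solvable for every admissible $\bs$ if and only if all the $\lambda_j$ are equal (Corollary~\ref{cor:real}). Thus the case treated in~\cite{HR} is the only one among these spectra.
\item For $\sigma_1=\cdots=\sigma_{n-1}>|\lambda_1|$, we give a necessary and sufficient condition for the solvability of the TIESP (Theorem~\ref{thm:char}).
\item Every admissible pair, of any length, is attained by a complex symmetric matrix and by a complex persymmetric matrix (Theorem~\ref{thm:sym}). Since Toeplitz matrices are persymmetric, the obstruction does not come from this symmetry.
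\end{itemize}

The closest earlier work that we know is by Chien, Liu, Nakazato, and Tam~\cite{CLNT}. They prove that every complex symmetric matrix of order $n$ is unitarily similar to a Toeplitz matrix if and only if $n\le3$; see~\cite{GPR} for related results on truncated Toeplitz operators. This does not settle the TIESP, because the pair $(\bl,\bs)$ in general leaves the unitary similarity class undetermined. Theorem~\ref{thm:sym} supplies the missing step for $n\le 3$. For $n\ge4$, our examples exclude all matrices with the given data. Theorem~\ref{thm:sym} may also be compared with Thompson's theorem~\cite{Thompson,LT}, according to which complex symmetry does impose new inequalities between singular values and diagonal entries.

Section~2 characterizes the solvable data with a largest singular value of multiplicity $n-1$. Section~3 turns this characterization into explicit obstructions. Section~4 treats complex symmetric matrices, and Section~5 contains examples. Section~6 lists what remains open, and the appendix deals with orders up to three.

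\section{Toeplitz matrices with a multiple singular value}

In this section, we solve the TIESP for data of the form
\begin{equation}\label{eq:data}
\bmu=(\mu_1,\ldots,\mu_n)\in\D^n,\qquad \bs=(1,\ldots,1,|\mu_1\cdots\mu_n|),
\end{equation}
where $n\ge2$ and $\D$ is the open unit disc. Every such pair is admissible. We write $\T$ for the unit circle, $e_j$ for the standard basis vectors, and $J$ for the matrix with ones on the antidiagonal and zeros elsewhere. A matrix is \emph{persymmetric} if $JA^\top J=A$.

To begin, put
\[
\chi(z)=\prod_{j=1}^n(z-\mu_j),\qquad
\chi^\#(z)=\prod_{j=1}^n(1-\bar\mu_jz),\qquad B=\chi/\chi^\# .
\]
For $\zeta\in\T$, the argument of $\zeta B(\zeta)$ increases at the rate
\[
Y(\zeta)=1+\frac{\zeta B'(\zeta)}{B(\zeta)}=1+\sum_{j=1}^nP_{\mu_j}(\zeta),
\qquad P_a(\zeta)=\frac{1-|a|^2}{|\zeta-a|^2}.
\]
Hence, for $\gamma\in\T$, the equation $zB(z)=\gamma$ has $n+1$ distinct roots $\zeta_0,\ldots,\zeta_n$, all on $\T$. We define the multiset and the weights
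\[
\mathcal Y(\bmu,\gamma)=\{Y(\zeta_0),\ldots,Y(\zeta_n)\},\qquad \omega_k=1/Y(\zeta_k).
\]
The function $1/(1-\bar\gamma zB(z))$ vanishes at infinity and has residue $-\zeta_k\omega_k$ at $\zeta_k$. This gives the first of the following two identities, and the second follows from it:
\begin{equation}\label{eq:pf}
\sum_{k=0}^n\frac{\omega_k}{1-z\bar\zeta_k}=\frac1{1-\bar\gamma zB(z)},
\qquad
\sum_{k=0}^n\frac{\omega_k}{z-\zeta_k}=\frac{\chi(z)}{z\chi(z)-\gamma\chi^\#(z)} .
\end{equation}
In particular, $\sum_k\omega_k=1$. These weights and the next lemma are classical in the theory of Clark measures and Poncelet polygons~\cite{Clark,GW}. We include the short proof.

\begin{lemma}\label{lem:unitary}
Let $U$ be a unitary matrix of order $n+1$ whose leading $n\times n$ block has eigenvalues $\bmu\in\D^n$, and let $\gamma=-\det(-U)$. Then the eigenvalues of $U$ are $\zeta_0,\ldots,\zeta_n$, and a unit eigenvector $f_k$ for $\zeta_k$ satisfies $|e_{n+1}^*f_k|^2=\omega_k$.
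\end{lemma}

\begin{proof}
Let $\pi(z)=\det(zI-U)$. Then $\det(I-zU^*)=-\pi(z)/\gamma$, so Cramer's rule gives
\[
e_{n+1}^*(zI-U)^{-1}e_{n+1}=\chi/\pi,\qquad
e_{n+1}^*(I-zU^*)^{-1}e_{n+1}=-\gamma\chi^\#/\pi .
\]
Since $z(zI-U)^{-1}+(I-zU^*)^{-1}=I$, we obtain $\pi=z\chi-\gamma\chi^\#$. Now compare the residues of $\chi/\pi$ with those in~\eqref{eq:pf}.
\end{proof}

For $w\in\D$ and $\kappa\in\T$, let $\rho=\sqrt{1-|w|^2}$ and $\bw=(w,\ldots,w)\in\D^n$. Define the $n\times n$ matrix $C_w$ by $C_we_j=e_{j+1}$ for $j<n$ and $C_we_n=we_1$, and set
\[
Z=\begin{bmatrix}C_w&\rho e_1\\ \kappa\rho e_n^\top&-\kappa\bar w\end{bmatrix}.
\]
The matrix $Z$ is unitary, $Z^{j-1}e_1=e_j$ for $j\le n$, and $e_1$ is a cyclic vector for $Z$.

\begin{lemma}\label{lem:Z}
The eigenvalues of $Z$ are simple, and its unit eigenvectors $f_0,\ldots,f_n$ satisfy
\[
\{|e_{n+1}^*f_k|^{-2}\}_{k=0}^n=\mathcal Y(\bw,\gamma')
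\]
for some $\gamma'\in\T$. As $\kappa$ runs over $\T$, every $\gamma'\in\T$ occurs.
\end{lemma}

\begin{proof}
The characteristic polynomial of $C_w$ is $z^n-w$. The corresponding Blaschke product is $b(z^n)$, where $b(\xi)=(\xi-w)/(1-\bar w\xi)$. By Lemma~\ref{lem:unitary}, the eigenvalues $z_k$ of $Z$ are the $n+1$ distinct roots of $zb(z^n)=\gamma_0$, where $\gamma_0=-\det(-Z)$, and
\[
|e_{n+1}^*f_k|^{-2}=1+nP_w(z_k^n).
\]
The points $\xi_k=z_k^n$ are distinct, because $z_k=\gamma_0/b(\xi_k)$. They satisfy $\xi\,b(\xi)^n=\gamma_0^n$, so they are all the roots of this equation. This proves the formula with $\gamma'=\gamma_0^n$. Finally, $\gamma_0$ equals $\kappa$ times a unimodular number that does not depend on $\kappa$.
\end{proof}

We can now state the solvability condition.

\begin{theorem}\label{thm:char}
Let $n\ge2$. There exists a complex Toeplitz matrix with the eigenvalues and singular values~\eqref{eq:data} if and only if
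\begin{equation}\label{eq:char}
\mathcal Y(\bmu,\gamma)=\mathcal Y(\bw,\gamma')
\quad\text{for some }w\in[0,1)\text{ and }\gamma,\gamma'\in\T .
\end{equation}
\end{theorem}

\begin{proof}
Rotating the disc shows that it makes no difference whether we allow all $w\in\D$ in~\eqref{eq:char}.

Assume that~\eqref{eq:char} holds. By Lemma~\ref{lem:Z}, we can choose $\kappa$ and number the eigenvectors of $Z$ so that $|e_{n+1}^*f_k|^2=\omega_k$. The matrix $U=\sum_k\zeta_kf_kf_k^*$ is unitary and commutes with $Z$. Its leading $n\times n$ block $A$ is Toeplitz, since $e_i^*Ue_j=e_1^*UZ^{j-i}e_1$ for $i,j\le n$. Moreover,
\[
\frac{\det(zI-A)}{\det(zI-U)}=\sum_k\frac{\omega_k}{z-\zeta_k},
\qquad \det(zI-U)=z\chi-\gamma\chi^\#,
\]
so $\det(zI-A)=\chi(z)$ by~\eqref{eq:pf}. As $I-A^*A$ has rank at most one, the singular values of $A$ are those in~\eqref{eq:data}.

Conversely, let $A=[a_{i-j}]$ have the data~\eqref{eq:data}. We shall show that $A$ arises in this way. Write $I-A^*A=\bar r\,r^\top$ with $r\in\C^n$. For $1\le i,j<n$, the Toeplitz structure gives
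\[
(A^*A)_{i+1,j+1}-(A^*A)_{ij}=\bar a_{-i}a_{-j}-\bar a_{n-i}a_{n-j},
\]
and therefore
\[
\bar a_{-i}a_{-j}+\bar r_{i+1}r_{j+1}=\bar a_{n-i}a_{n-j}+\bar r_ir_j .
\]
Thus the vectors $(a_{n-j},r_j)$ and the vectors $(a_{-j},r_{j+1})$ in $\C^2$ have the same Gram matrix. As is customary for matrices with displacement structure~\cite{KaS}, we take a $2\times2$ unitary matrix that maps the former to the latter. After multiplying $r$ by a unimodular number, we may assume that its $(1,2)$ entry $\rho$ is nonnegative. Then, for some $w$ and $\kappa$ with $|w|^2+\rho^2=1$ and $|\kappa|=1$,
\begin{subequations}
\begin{align}
a_{-j}&=w\,a_{n-j}+\rho\,r_j,\label{eq:rel1}\\
r_{j+1}&=\kappa(\rho\,a_{n-j}-\bar w\,r_j),\qquad 1\le j<n.\label{eq:rel2}
\end{align}
\end{subequations}
If $\rho=0$, then $A=\sum_{j=0}^{n-1}a_jC_w^j$ with $C_w$ unitary. In that case $A$ is normal and all its singular values are less than $1$, which contradicts~\eqref{eq:data}. Hence $\rho>0$. Let $Z$ be the matrix associated with $w$ and $\kappa$, and define
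\[
U=\begin{bmatrix}A&\bar\kappa Jr\\ r^\top&\tau\end{bmatrix},
\qquad
d=C_w^\top r+\kappa\bar w\,r-\kappa\rho A^\top e_n+\kappa\rho\tau e_n .
\]
The first $n-1$ entries of $d$ vanish by~\eqref{eq:rel2}, and we choose $\tau$ so that $d=0$. Since $A$ and $C_w$ are persymmetric, block multiplication gives
\[
UZ-ZU=\begin{bmatrix}
AC_w-C_wA-\rho(e_1r^\top-Jr\,e_n^\top)&-\bar\kappa Jd\\
d^\top&0\end{bmatrix}.
\]
For $1\le j<n$, the matrix $AC_w-C_wA$ has the entry $a_{-j}-wa_{n-j}$ in position $(1,j)$ and its negative in position $(n+1-j,n)$. All its other entries are zero. By~\eqref{eq:rel1}, it follows that $UZ=ZU$.

Next, we show that $U$ is unitary. The matrix $G=U^*U-I$ commutes with the unitary matrix $Z$, and its leading block is $A^*A+\bar r\,r^\top-I=0$. Hence
\[
0=e_n^*Ge_{n-1}=(Ze_n)^*G(Ze_{n-1})=(we_1+\kappa\rho e_{n+1})^*Ge_n=\bar\kappa\rho\,e_{n+1}^*Ge_n .
\]
So $Ge_n=0$. Because $e_n=Z^{n-1}e_1$ is cyclic for $Z$, we conclude that $G=0$.

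The eigenvalues of $Z$ are simple, so the eigenvectors $f_k$ of $Z$ are also eigenvectors of $U$. Lemmas~\ref{lem:unitary} and~\ref{lem:Z} now identify the multiset $\{|e_{n+1}^*f_k|^{-2}\}$ with both sides of~\eqref{eq:char}.
\end{proof}

Note that, by~\eqref{eq:pf}, a solvable $\bmu$ is determined up to finitely many choices by $w$, $\gamma'$, and the points $\zeta_k$. These are $n+3$ real parameters, whereas $\D^n$ has dimension $2n$. The first order with $n+3<2n$ is $n=4$.

\section{Solvability Analysis}

To use Theorem~\ref{thm:char}, we eliminate $w$ and $\gamma'$ by means of the moments
\[
M_j(\bmu,\gamma)=\sum_{k=0}^n\omega_k\,\bigl(Y(\zeta_k)-n-1\bigr)^j .
\]
They depend only on the multiset $\mathcal Y(\bmu,\gamma)$, and they satisfy $M_0=1$ and $M_1=0$. On $\T$, the function $Y-n-1$ agrees with the rational function
\[
X(z)=\sum_{j=1}^n\left(\frac{\mu_j}{z-\mu_j}+\frac{\bar\mu_jz}{1-\bar\mu_jz}\right).
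\]
Let $\langle g\rangle$ denote the mean value of $g$ over $\T$, and put $p_l(\bmu)=\sum_j\mu_j^l$. From the expansion $X(\zeta)=2\re\sum_{l\ge1}p_l(\bmu)\bar\zeta^{\,l}$, we have
\begin{equation}\label{eq:means}
\langle X^2\rangle=2\sum_{l\ge1}|p_l(\bmu)|^2,\qquad
\langle X^3\rangle=6\re\sum_{k,l\ge1}p_k(\bmu)\,p_l(\bmu)\,\overline{p_{k+l}(\bmu)} .
\end{equation}

\begin{lemma}\label{lem:quad}
If $\max_j|\mu_j|<R<1$, then
\begin{equation}\label{eq:quad}
M_j(\bmu,\gamma)=\langle X^j\rangle+2\re\frac1{2\pi i}\oint_{|z|=R}
\frac{\bar\gamma\,X(z)^jB(z)}{1-\bar\gamma zB(z)}\,dz .
\end{equation}
\end{lemma}

\begin{proof}
Let $X^j=\sum_lg_lz^l$ be the Laurent expansion on $R\le|z|\le1$, and let $h_l=\sum_k\omega_k\bar\zeta_k^{\,l}$. Since $X$ is real on $\T$, we have $M_j=g_0+2\re\sum_{l\ge1}g_{-l}h_l$. By~\eqref{eq:pf},
\[
\sum_{l\ge1}h_lz^l=\frac{\bar\gamma zB(z)}{1-\bar\gamma zB(z)}\qquad(|z|<1).
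\]
The integral in~\eqref{eq:quad}, divided by $2\pi i$, is the constant term of the product of these two series, which is $\sum_{l\ge1}g_{-l}h_l$.
\end{proof}

This yields an exact identity that every solvable instance must satisfy.

\begin{theorem}\label{thm:moment}
Let $n\ge3$. If a complex Toeplitz matrix has the data~\eqref{eq:data}, then for some $\gamma\in\T$,
\begin{equation}\label{eq:moment}
2n\,M_3(\bmu,\gamma)=3\,M_2(\bmu,\gamma)^2 .
\end{equation}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:char}, it suffices to verify~\eqref{eq:moment} for $\bmu=\bw$ with $w\in[0,1)$ and arbitrary $\gamma$. In this case the only possible pole of $X$ in $\D$ is a simple one at $w$, where $B$ has a zero of order $n$. So the integral in~\eqref{eq:quad} vanishes for $j\le n$. Inserting $p_l(\bw)=nw^l$ into~\eqref{eq:means}, we obtain
\[
M_2=\frac{2n^2w^2}{1-w^2},\qquad M_3=\frac{6n^3w^4}{(1-w^2)^2},
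\]
and~\eqref{eq:moment} follows.
\end{proof}

We now fix an arbitrary spectrum $\bl$ and test it with the singular values
\[
\bs(s)=\bigl(s,\ldots,s,\;|\lambda_1\cdots\lambda_n|/s^{n-1}\bigr),\qquad s>|\lambda_1| .
\]
The pair $(\bl,\bs(s))$ is always admissible, and after division by $s$ it has the form~\eqref{eq:data}.

\begin{theorem}\label{thm:power}
Let $m\ge1$, $n\ge4m$, and $\bl\in\C^n$, and write $p_l=p_l(\bl)$. Suppose that $p_l=0$ for $1\le l<m$ and that
\begin{equation}\label{eq:power}
n\re\bigl(p_m^2\,\bar p_{2m}\bigr)\ne|p_m|^4 .
\end{equation}
Then, for all sufficiently large $s$, no complex Toeplitz matrix has eigenvalues $\bl$ and singular values $\bs(s)$.
\end{theorem}

\begin{proof}
Let $\delta=1/s$ and $\bmu=\delta\bl$, and apply Lemma~\ref{lem:quad} with $R=(|\lambda_1|+1)\delta$. On the circle $|z|=R$ we have $X=O(1)$ and $B=O(\delta^n)$ as $\delta\to0$, and the circle has length $O(\delta)$. Thus the integral in~\eqref{eq:quad} is $O(\delta^{n+1})$, uniformly in $\gamma$. Since $n\ge4m$, Eq.~\eqref{eq:means} gives
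\[
M_2=2|p_m|^2\delta^{2m}+O(\delta^{2m+1}),\qquad
M_3=6\re\bigl(p_m^2\bar p_{2m}\bigr)\delta^{4m}+O(\delta^{4m+1}).
\]
Consequently,
\[
2nM_3-3M_2^2=12\Bigl(n\re\bigl(p_m^2\bar p_{2m}\bigr)-|p_m|^4\Bigr)\delta^{4m}+O(\delta^{4m+1}).
\]
For small $\delta$, this is nonzero for every $\gamma\in\T$, and Theorem~\ref{thm:moment} applies.
\end{proof}

With $m=1$, the theorem covers almost every $\bl\in\C^n$ when $n\ge4$. It also covers the spectrum of every real matrix $A$ of order $n\ge4$ with $\tr A\ne0$ and $n\tr A^2\ne(\tr A)^2$. For real spectra it leads to the following dichotomy.

\begin{corollary}\label{cor:real}
Let $\bl\in\R^n$ satisfy one of the following assumptions:
\begin{itemize}
\item[(a)] $n\ge4$ and $\lambda_1+\cdots+\lambda_n\ne0$;
\item[(b)] $n\ge8$, and $\bl$ does not consist of $n/2$ copies each of two numbers $a$ and $-a$ with $a\ne0$.
\end{itemize}
Then the TIESP is solvable for every $\bs$ such that $(\bl,\bs)$ is admissible if and only if $\lambda_1=\cdots=\lambda_n$.
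\end{corollary}

\begin{proof}
Assume that all these problems are solvable, so that~\eqref{eq:power} fails whenever the other hypotheses of Theorem~\ref{thm:power} hold. If $p_1\ne0$, the case $m=1$ gives $np_2=p_1^2$. This is the case of equality in the Cauchy--Schwarz inequality, so the $\lambda_j$ are equal. If $p_1=0$ and $\bl\ne0$, then we are in case (b) and $p_2>0$. The case $m=2$ gives $np_4=p_2^2$, so the $\lambda_j^2$ are equal. Together with $p_1=0$, this is the excluded spectrum.

The converse is due to~\cite[Theorem 3.7.10 and Example 3.7.17]{HR}, where it is shown that any $n$ positive numbers are the singular values of a complex triangular Toeplitz matrix of order $n$. By compactness, the same holds for nonnegative numbers. If $\bl=(a,\ldots,a)$ and $(\bl,\bs)$ is admissible, the diagonal entry of this matrix has modulus $(\sigma_1\cdots\sigma_n)^{1/n}=|a|$, and a unimodular factor makes it equal to $a$.
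\end{proof}

\section{Complex symmetric and persymmetric matrices}

In this section, we show that no obstruction remains if the Toeplitz structure is relaxed to persymmetry. The matrix
\begin{equation}\label{eq:K}
K=\tfrac12(I+J)+\tfrac i2(I-J)
\end{equation}
is unitary and symmetric, and $K^2=J$. It follows that $KAK^*$ is persymmetric whenever $A^\top=A$. So it is enough to treat symmetric matrices. The splitting of the Hessian in the proof below is borrowed from Duistermaat's convexity theorem for antisymplectic involutions~\cite{Duistermaat}, but the argument is elementary and does not use that theorem.

\begin{theorem}\label{thm:sym}
For every $n$ and every admissible pair $(\bl,\bs)$ of length $n$, there exist a complex symmetric matrix and a complex persymmetric matrix with eigenvalues $\bl$ and singular values $\bs$.
\end{theorem}

\begin{proof}
By Horn's theorem, $(\bl,\bs)$ is the data of some matrix. This matrix is a limit of invertible matrices with distinct singular values and with eigenvalues of distinct moduli. By compactness, we may therefore assume that $\sigma_1>\cdots>\sigma_n>0$ and that $\bl$ belongs to
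\[
\Omega=\{\bl\in\C^n:\ (\bl,\bs)\text{ is admissible and }|\lambda_1|>\cdots>|\lambda_n|\}.
\]
The set $\Omega$ is connected, since the vector $(\log|\lambda_j|)$ ranges over a convex set and the arguments are free. Let
\[
\mathcal S=\{U\diag(\bs)U^\top:\ U\text{ unitary}\},
\]
and let $\Omega_0\subseteq\Omega$ consist of the spectra attained in $\mathcal S$. Then $\Omega_0$ is closed in $\Omega$ and contains $\bs$. It remains to show that $\Omega_0$ is open in $\Omega$.

Fix $\bl'\in\Omega_0$. Choose $0<\epsilon<1$ so that every list $(\lambda_j'e^{u_j})$ with $u\in\C^n$ and $\|u\|_2\le3\epsilon$ has strictly decreasing moduli. If a matrix $A$ has such a spectrum, we write $u=u(A)$. Let $\bl\in\Omega$ have the form $\lambda_j=\lambda_j'e^{v_j}$ with $\|v\|_2<\epsilon$. Minimize
\[
f(A)=\tfrac12\|u(A)-v\|_2^2
\]
over the nonempty compact set of those $A\in\mathcal S$ for which $u(A)$ is defined. A minimizer $A$ satisfies $\|u(A)\|_2<2\epsilon$. Hence $u$ is holomorphic near $A$, and $A$ is a local minimizer of $f$ on $\mathcal S$. Let $\nu_j$ be the eigenvalues of $A$, let $E_j$ be its spectral projections, and put $c=u(A)-v$. We shall prove that $c=0$, which gives $\bl\in\Omega_0$.

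\emph{First-order condition.} Each $E_j$ is a polynomial in $A$, so $E_j^\top=E_j$. For skew-Hermitian $L$, the derivative of $u_j$ along the curve $e^{tL}Ae^{tL^\top}$ in $\mathcal S$ at $t=0$ is
\[
\nu_j^{-1}\tr\bigl(E_j(LA+AL^\top)\bigr)=2\tr(E_jL).
\]
Thus $C=\sum_j\bar c_jE_j$ satisfies $\re\tr(CL)=0$ for all skew-Hermitian $L$, that is, $C$ is Hermitian. Since $C$ is also symmetric, it is real, and so are the $c_j$. After a real orthogonal similarity, we have
\[
C=c^{(1)}I\oplus\cdots\oplus c^{(q)}I,\qquad A=A_1\oplus\cdots\oplus A_q,\qquad c^{(1)}>\cdots>c^{(q)},
\]
where $A_k$ carries the eigenvalues $\nu_j$ with $c_j=c^{(k)}$.

\emph{Second-order condition.} We claim that
\begin{equation}\label{eq:order}
\sigma_{\max}(A_k)\le\sigma_{\min}(A_l)\qquad\text{for }k<l.
\end{equation}
We perturb only these two blocks, so we suppress the others and write $A=A_k\oplus A_l$. For matrices $V,W$ of the size of the upper right block, define
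\[
L(V)=\begin{bmatrix}0&V\\-V^*&0\end{bmatrix},\qquad A(V,W)=e^{L(V)}Ae^{L(W)^\top}.
\]
The first-order change of $A$ is block off-diagonal, while the $E_j$ are block diagonal. Therefore
\begin{equation}\label{eq:second}
u(A(V,W))-u(A)=O(\|V\|^2+\|W\|^2).
\end{equation}
Let $h(V,W)$ be the real quadratic form in the Taylor expansion of $f(A(V,W))$ at the origin. Since $A(V,V)\in\mathcal S$, we have $h(V,V)\ge0$. The function $f$ is invariant under transposition and under conjugation by $iI\oplus I$, which gives
\[
h(V,W)=h(W,V),\qquad h(V,W)=h(iV,-iW).
\]
By the first identity, the subspaces $\{W=V\}$ and $\{W=-V\}$ are orthogonal for $h$. By the second, $h(V,-V)=h(iV,iV)\ge0$. Hence $h\ge0$ everywhere.

Suppose now that a singular value $\alpha$ of $A_k$ exceeds a singular value $\beta$ of $A_l$. Take singular value decompositions of the two blocks. Multiply the submatrix $\diag(\alpha,\beta)$ of the middle factor on the right by the plane rotation through a small angle $t$. Then multiply it on the left by the rotation, through a small angle $\theta(t)$, that makes it upper triangular. Its diagonal entries become
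\[
\alpha(t)=\sqrt{\alpha^2\cos^2t+\beta^2\sin^2t}\qquad\text{and}\qquad\alpha\beta/\alpha(t).
\]
The resulting matrix has the form $A(\theta(t)V_0,tW_0)$ with fixed $V_0,W_0$. It is block upper triangular, and the determinants of its diagonal blocks are those of $A_k$ and $A_l$ multiplied by $\alpha(t)/\alpha$ and $\alpha/\alpha(t)$, respectively. By~\eqref{eq:second}, the value of $f$ changes by
\[
(c^{(k)}-c^{(l)})\log\frac{\alpha(t)}\alpha+O(t^4)
=-(c^{(k)}-c^{(l)})\frac{\alpha^2-\beta^2}{2\alpha^2}\,t^2+O(t^4).
\]
So $h(\theta'(0)V_0,W_0)<0$. This contradiction proves~\eqref{eq:order}.

\emph{Conclusion.} By~\eqref{eq:order} and the rearrangement inequality, the number
\[
\sum_jc_j\log|\nu_j|=\sum_kc^{(k)}\log|\det A_k|
\]
is the minimum of $\sum_jc_jx_j$ over all permutations $x$ of $(\log\sigma_j)$. By~\eqref{eq:WH}, the vector $(\log|\lambda_j|)$ is majorized by $(\log\sigma_j)$, so it is a convex combination of these permutations. Since $c_j=\log|\nu_j|-\log|\lambda_j|$, we obtain
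\[
\sum_jc_j^2=\sum_jc_j\log|\nu_j|-\sum_jc_j\log|\lambda_j|\le0 .
\]
Thus $c=0$, and the proof is complete.
\end{proof}

\section{Examples}

Theorem~\ref{thm:power} concerns large $s$. The exact identity~\eqref{eq:moment} also gives explicit unsolvable instances.

\begin{example}\label{ex:main}
Let $n\ge4$. The nonnegative lower bidiagonal matrix $N$ defined by
\[
Ne_1=4e_1+3e_2,\qquad Ne_j=5e_{j+1}\quad(2\le j<n),\qquad Ne_n=0
\]
has orthogonal columns. Its data are
\[
\bl=(4,0,\ldots,0),\qquad\bs=(5,\ldots,5,0).
\]
We show that no complex Toeplitz matrix has these data.

After division by $5$, we have~\eqref{eq:data} with $\bmu=(t,0,\ldots,0)$ and $t=4/5$. Suppose that~\eqref{eq:moment} holds for some $\gamma$. Here $X=P_t-1>-1$ on $\T$. Using $M_0=1$ and $M_1=0$, we find
\[
0\le\sum_k\omega_k\bigl(X(\zeta_k)+1\bigr)\bigl(X(\zeta_k)-M_2\bigr)^2
=M_3+M_2-M_2^2=M_2-\Bigl(1-\frac3{2n}\Bigr)M_2^2 .
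\]
Therefore
\[
M_2\le\frac{2n}{2n-3}\le\frac85 .
\]
On the other hand, $B(z)=z^{n-1}(z-t)/(1-tz)$. For $j=2$, the only pole of the integrand of~\eqref{eq:quad} in $\D$ is a simple one at $t$, with residue $\bar\gamma t^2B'(t)=\bar\gamma t^{n+1}/(1-t^2)$. Hence
\[
M_2=\frac{2t^2+2t^{n+1}\re\gamma}{1-t^2}\ge\frac{2t^2(1-t^3)}{1-t^2}=\frac{1952}{1125}>\frac85,
\]
which is a contradiction.
\end{example}

\begin{example}\label{ex:open}
The failure does not depend on multiple values or on rounding. The norm of a matrix is its largest singular value, so the set of pairs $(\bl,\bs)$ attained by Toeplitz matrices is closed. Consequently, for $n\ge4$, no matrix sufficiently close to $N$ shares its data with a Toeplitz matrix. In particular, test data taken from a real Gaussian matrix, as in the first experiment of~\cite{CLJ}, give an unsolvable TIESP with positive probability.

For any unsolvable pair, the same compactness argument shows that
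\[
\inf\bigl(\|T-A_1\|+\|T-A_2\|\bigr)>0,
\]
where $T$ ranges over the Toeplitz matrices, $A_1$ over the matrices with eigenvalues $\bl$, and $A_2$ over the matrices with singular values $\bs$. No choice of iteration, initial value, or preconditioner can drive this residual to zero.
\end{example}

\begin{example}\label{ex:pm}
The spectrum excluded in Corollary~\ref{cor:real}(b) cannot be decided by the test $\bs(s)$. Let $n=2d$, $a>0$, and $s>a$. By the result of~\cite{HR} quoted above, there is an upper triangular Toeplitz matrix $F$ of order $d$ with diagonal entries $a^2/s$ and singular values $s,\ldots,s,a^n/s^{n-1}$. Then
\[
\begin{bmatrix}0&F\\ sI&0\end{bmatrix}
\]
is a Toeplitz matrix with characteristic polynomial $(z^2-a^2)^d$ and singular values $\bs(s)$.
\end{example}

\section{Conclusions}

The solvability of the IESP under the Weyl--Horn condition survives complex symmetry and persymmetry in every order, but it survives the complex Toeplitz structure only up to order three. From order four on, almost every spectrum has admissible singular values that no Toeplitz matrix attains. Among real spectra with nonzero sum, the only exceptions are those with a single repeated eigenvalue.

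We have not found a solvability condition for the TIESP with arbitrary singular values. Nor have we classified all spectra for which the Weyl--Horn condition suffices. Among real spectra, two cases remain: those of Example~\ref{ex:pm}, and those with zero sum and $4\le n\le7$. Our existence results concern complex matrices, and we do not know whether Theorem~\ref{thm:sym} has an analogue for real persymmetric matrices and all spectra closed under conjugation.

\appendix
\section{Appendix}

\subsection{The solvability of the TIESP up to order three}

We combine Theorem~\ref{thm:sym} with the fact, due to~\cite{CLNT}, that complex symmetric matrices of order at most three are unitarily similar to Toeplitz matrices. For completeness, we derive this fact from Brickman's theorem~\cite{Brickman}: if $H_1$ and $H_2$ are real symmetric matrices of order $n\ge3$, then the set $\{(v^\top H_1v,\,v^\top H_2v):v\in\R^n,\ \|v\|_2=1\}$ is convex.

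\begin{theorem}\label{thm:three}
Every admissible pair of length $n$ is the data of a complex Toeplitz matrix if and only if $n\le3$.
\end{theorem}

\begin{proof}
For $n\ge4$, see Example~\ref{ex:main}. For $n\le2$, persymmetric matrices are Toeplitz, and Theorem~\ref{thm:sym} applies directly.

Let $n=3$, and let $A$ be a complex symmetric matrix with the given data. By Brickman's theorem, applied to the real and imaginary parts of $A$, the mean of the three diagonal entries equals $v^\top Av$ for some real unit vector $v$. After a real orthogonal similarity, we may thus assume that $A_{22}=\frac13\tr A$. The matrix $K$ in~\eqref{eq:K} fixes $e_2$, so $T=KAK^*$ is persymmetric with $T_{22}=\frac13\tr T$. Persymmetry gives $T_{11}=T_{33}$, $T_{12}=T_{23}$, and $T_{21}=T_{32}$. Hence all three diagonal entries are equal, and $T$ is Toeplitz.
\end{proof}

\end{document}
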